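# Bits to Certificate: The Sharp Word-Length Price of Guaranteed Cost Control Relative to Any LTI Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central computer that receives quantized snapshots of an unknown linear plant can certify a controller by solving a linear matrix inequality (LMI). The LMI is only sufficient, since it insists on a static gain and a common quadratic Lyapunov function. We determine how many bits this costs in the worst case. Consider a noise-free discrete-time plant and uniformly quantized snapshots, regarded as separate experiments. Let $b^\star$ be the smallest word-length at which, for at least half of the quantizer offsets, some linear time-invariant (LTI) controller of any order stabilizes every plant consistent with the data. We prove that least squares followed by a data-weighted guaranteed cost LMI succeeds with $\frac32 b^\star$ bits for input–state data and $2b^\star$ bits for input–output data, up to an additive term logarithmic in the size of the data and the norm of the plant. No method based on a common Lyapunov function can lower either factor. The main step is a converse theorem for quadratic stabilization. For input–state data, its constant is independent of the dimensions, the conditioning of the data, and the order and gain of the competing controller.

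## I. Introduction

Small autonomous platforms often leave identification and controller design to a remote computer. The uplink carries only a few bits per measurement, and the remote computer must return a controller together with a guarantee. The designer therefore needs to know which word-length is enough, and whether a better algorithm could manage with less.

Ataei, Maity and Goswami [1] address the first question. They bound the least-squares error using only the quantized data and the resolution, and pass this bound to a guaranteed cost LMI in the tradition of [2]. Infeasibility of that LMI is inconclusive. The identification error is a constant real matrix, whereas the LMI also protects against time-varying errors and amounts to an $H_\infty$ condition [3]. Another controller, perhaps of very high order, might stabilize every plant that explains the data.

The same issue arises throughout data-driven control. Exact tests are known for *quadratic* stabilization under energy-bounded process noise [4] and measurement errors [5]. Certificates beyond common Lyapunov functions are studied in [6]. Peregudin and Dinh [7] find exact noise limits for scalar plants, where a common gain and a common quadratic certificate are equivalent, and they list the multidimensional gap as open. Recent work on bit budgets concerns online quantized control [8], [9].

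Classical robust control gives partial answers. Constant real uncertainty can be treated exactly for a fixed closed loop [10], for gain margins [11], and for rank-one problems [12]. Lightly damped oscillators show that the ratio of real to complex stability radii is unbounded [13], so the LMI has no constant-factor converse. Word-length, however, is the logarithm of a radius, so the relevant converse is a power law. Such a law cannot be obtained by analysing the competing controller, which may have a fixed real margin and an arbitrarily large $H_\infty$ norm (Remark 2). That controller has to be replaced.

In this paper we carry out the replacement and find the exact powers. The contributions are as follows.

(i) For input–state data of norm at most one, if one LTI controller stabilizes a data ellipsoid of radius $\rho$, then a static gain quadratically stabilizes the concentric ellipsoid of radius $c\rho^{3/2}$, with $c$ absolute. For input–output data we prove a law with exponent $2$, whose constant depends on the lag and the plant norm, provided the excitation is at least of order $\rho$ (Theorem 1).

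(ii) For noise-free, separate snapshots, the data-weighted LMI needs at most $\frac32b^\star$ or $2b^\star$ bits, respectively, plus logarithmic terms. A further $\log_2(\kappa/\tau)$ bits bring the guaranteed cost within a factor $1+\tau$ of the optimal cost of the true plant. Here $\kappa$ is a condition number of the data and the cost (Theorem 2).

(iii) Both factors are optimal among all methods that use a common Lyapunov function, quadratic or not (Theorem 3).

Section II states the problem. Section III proves the converse theorem, and Section IV converts it into word-lengths. Section V gives the extremal examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $|x|_P^2=x^\top Px$. The symbol $(\cdot)^\top$ denotes transposition without conjugation, and $(\cdot)^\dagger$ is the Moore–Penrose inverse. The open unit disc is $\mathbb D$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

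## II. Problem Statement

Consider a plant with output $y_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and known lag $\ell\ge1$:
$$
y_{t+1}=\Theta\psi_t,\qquad \psi_t=(x_t,u_t),\qquad x_t=(y_t,\dots,y_{t-\ell+1},u_{t-1},\dots,u_{t-\ell+1}).
$$
The matrix $\Theta\in\mathbb R^{n\times p}$, with $p=\ell(n+m)$, is unknown. In state-space form,
$$
x_{t+1}=G(\Theta)\psi_t,\qquad G(\Theta)=G_0+D\Theta,\qquad D=[I_n\ \ 0]^\top,
$$
where $G_0$ shifts the stored samples. The case $\ell=1$ is the input–state setting of [1], with $x=y$, $D=I$ and $G=\Theta=[A\ \ B]$. We write $\Gamma=1+\|\Theta\|$.

The cost is $\sum_{t\ge0}|\psi_t|_W^2$, where $W=\operatorname{diag}(Q,R)\succ0$. For a stabilizable plant, its optimal value is denoted by $|x_0|^2_{P^\star}$.

An *LTI controller* is a real system $z_{t+1}=A_cz_t+B_cx_t$, $u_t=C_cz_t+D_cx_t$ of any finite order. It *stabilizes* a set of plants if every resulting closed-loop matrix is Schur. As in [1], only the identification data are quantized.

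**Definition 1.** A pair $(K,P)$ with $P\succ0$ is a *certificate* for a set of plants if, for every $\Theta'$ in the set and every $x$,
$$
|G(\Theta')\psi|_P^2-|x|_P^2+|\psi|_W^2\le0,\qquad \psi=(x,-Kx).
$$

Summing along a trajectory shows that $u=-Kx$ then stabilizes the set with cost at most $|x_0|_P^2$.

### A. Quantized Data

The agent records $T$ regressors as the columns of $\Psi\in\mathbb R^{p\times T}$, together with their successors $Y=\Theta\Psi$.

**Assumption 1.** All entries of $\Psi$ and $Y$ lie in $[-\frac12,\frac12]$.

The quantizer with word-length $b\ge1$ and offset $o\in[0,1)$ has thresholds $2^{1-b}(\mathbb Z+o)$ and reports cell midpoints. At most $2^b$ cells meet the data range, and each error is at most $2^{-b}$. The quantized data are denoted by $\tilde\Psi,\tilde Y$.

**Definition 2.** The *consistent set* $\mathcal S_b$ contains all $\Theta'$ such that $(\Psi',\Theta'\Psi')$ is quantized to $(\tilde\Psi,\tilde Y)$ for some $\Psi'$. The *benchmark word-length* $b^\star$ is the least $b$ such that, for each offset in a set of measure at least $\frac12$, some LTI controller stabilizes $\mathcal S_b$.

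**Remark 1.** The benchmark may use the exact cells, unlimited computation, and a different controller for each offset. It need not provide any cost bound. The offset only serves to discount the accident that data lie very close to a threshold. Definition 2 assumes no prior knowledge of $\Theta$ and treats the snapshots as separate experiments. If they are cut from one trajectory, $b^\star$ is a benchmark only for methods that ignore the overlap between columns, as [1] and [5] do.

### B. Identification and the LMI

For $\Psi$ of full row rank, define the data ellipsoid
$$
\mathcal E(\Theta,\Psi,\rho)=\{\Theta':\|(\Theta'-\Theta)\Psi\|\le\rho\}=\{\Theta+\rho\Delta\Psi^\dagger:\|\Delta\|\le1\}.
$$
With $G=G(\Theta)$ and $\Xi=[X^\top\ \ {-M^\top}]^\top$, consider
$$
\begin{bmatrix}
X&*&*&*\\
G\Xi&X-\beta_1DD^\top&*&*\\
W^{1/2}\Xi&0&I&*\\
\Psi^\dagger\Xi&0&0&\beta_2I
\end{bmatrix}\succeq0,\qquad X\succ0,\quad\beta_2>0. \tag{1}
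$$
We write $\mathrm{LMI}(\Theta,\Psi,\rho)$ for (1) together with $\beta_1\ge\rho^2\beta_2$. For $\ell=1$ and $\Psi=I$, this is equivalent to the LMI of [1].

Put $P=X^{-1}$, $K=MX^{-1}$ and $\psi=(x,-Kx)$. By Schur complements, for $\beta_1>0$ condition (1) says that, for all $x$ and $w$,
$$
|G\psi+Dw|_P^2-|x|_P^2+|\psi|_W^2+\beta_2^{-1}|\Psi^\dagger\psi|^2\le\beta_1^{-1}|w|^2. \tag{2}
$$
For $\beta_1=0$ it says that the left side is nonpositive at $w=0$. The following fact is standard.

**Lemma 1.** For $\rho>0$, the pairs $(K,P)$ obtained from $\mathrm{LMI}(\Theta,\Psi,\rho)$ are exactly the certificates for $\mathcal E(\Theta,\Psi,\rho)$.

*Proof.* As $\Theta'$ ranges over the ellipsoid, $w=(\Theta'-\Theta)\psi$ ranges over the ball $|w|\le\rho|\Psi^\dagger\psi|$. Thus (2) gives a certificate. Conversely, this quadratic constraint holds strictly when $w=0$ and $x\ne0$. The S-lemma [14] therefore turns a certificate into (2), with a multiplier $\beta_1^{-1}\ge0$ and $\beta_2^{-1}=\rho^2\beta_1^{-1}$. Setting $x=0$ shows that the multiplier is positive. ∎

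The *LMI design* studied in this paper uses only the quantized data and $\nu=2^{-b}\sqrt{pT}$:

1. Check that $\tilde\Psi$ has full row rank and $\sigma_{\min}(\tilde\Psi)\ge2\nu$.
2. Compute $\hat\Theta=\tilde Y\tilde\Psi^\dagger$ and $\hat\rho=2\nu(1+\|\hat\Theta\|)$.
3. Solve $\mathrm{LMI}(\hat\Theta,\tilde\Psi,\hat\rho)$.

## III. From Any LTI Controller to a Quadratic Certificate

This section contains no quantization. Its result is the following converse.

**Theorem 1 (Converse of quadratic stabilization).** Let $\Psi$ have full row rank, and suppose that one LTI controller stabilizes $\mathcal E(\Theta,\Psi,\rho)$, where $\rho>0$. Put $\sigma=\max\{\|\Psi\|,\|\Theta\Psi\|\}$ and
$$
\rho_0=c\,\frac{\rho^{3/2}}{\sigma^{1/2}}\quad\text{if }\ell=1,\qquad
\rho_0=c\,\frac{\rho\min\{\rho/\Gamma,\ \sigma_{\min}(\Psi)\}}{\ell\|\Psi\|}\quad\text{if }\ell\ge2.
$$
Then there are $K$ and $P_0\succ0$ such that, for all $x$, $w$ and $\psi=(x,-Kx)$,
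$$
|G\psi+Dw|^2_{P_0}-|x|_{P_0}^2+|\Psi^\dagger\psi|^2\le\rho_0^{-2}|w|^2. \tag{3}
$$

We first show that a closed-loop map that tolerates real perturbations can be large only in a single, nearly real direction. For $\ell=1$, we then remove these peaks by changing the controller.

### A. Closed-Loop Maps under Real Uncertainty

Take a controller that stabilizes $\Theta$. Let $\mathcal A$ be the closed-loop matrix, let $\mathcal C$ map $(x,z)$ to $\psi$, and put $\mathcal D=[D^\top\ \ 0]^\top$. The function $\mathcal M(\zeta)=\zeta\mathcal C(I-\zeta\mathcal A)^{-1}\mathcal D$ is holomorphic on $\mathbb D$ and satisfies
$$
([I\ \ 0]-\zeta G)\mathcal M(\zeta)=\zeta D. \tag{4}
$$
The closed-loop matrix of another plant $\Theta'$ is $\mathcal A+\mathcal D(\Theta'-\Theta)\mathcal C$. If this matrix is also Schur, then
$$
\det\big(I-(\Theta'-\Theta)\mathcal M(\zeta)\big)\ne0,\qquad\zeta\in\mathbb D. \tag{5}
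$$

**Definition 3.** A complex matrix $H$ is *admissible* if $\det(I-\Delta H)\neq0$ for every real $\Delta$ with $\|\Delta\|\le1$. A holomorphic matrix function on $\mathbb D$ is *admissible* if all its values are admissible and it is real on $(-1,1)$.

By (5), if the controller stabilizes $\mathcal E(\Theta,\Psi,\rho)$, then $\rho\Psi^\dagger\mathcal M$ is admissible. Transposition preserves admissibility.

We use the interpolation argument that underlies real stability radii [10]. If $H$ is admissible and $v\neq0$, then
$$
|\operatorname{Im}(e^{i\phi}Hv)|<|\operatorname{Im}(e^{i\phi}v)|\quad\text{for some real }\phi. \tag{6}
$$
Indeed, otherwise $\operatorname{Im}(tHv)\mapsto\operatorname{Im}(tv)$, $t\in\mathbb C$, is a well-defined linear contraction on a real subspace. Extending it by zero on the orthogonal complement gives a real contraction $\Delta$ with $\Delta Hv=v$.

**Lemma 2.** Let $h_0$ be a sufficiently large absolute constant, and let $H$ be an admissible matrix with $\|H\|>h_0$. Then $H^\top H$ has a simple, strictly dominant eigenvalue $-s^{-2}$, where $\operatorname{Re}s>0$. Its spectral projection is $\Pi=vv^\top$ with $v^\top v=1$, and
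$$
\tfrac12\le|s|\,\|H\|\le2,\qquad|\operatorname{Im}v|\le2\operatorname{Re}s,\qquad|v|\le2,\qquad\|H(I-\Pi)\|\le C. \tag{7}
$$
Moreover, there are real unit vectors $a,w$ such that $f=a^\top Hw$ satisfies $|f|\ge2$ and $|\operatorname{Im}(1/f)|\le2\operatorname{Re}s$.

*Proof.* We first approximate $H$ by a matrix of rank one. Put $\iota(y)=\min_\phi|\operatorname{Im}(e^{i\phi}y)|$. This function is 1-Lipschitz and does not increase under real orthogonal projections. If $\operatorname{Re}y\perp\operatorname{Im}y$, it equals the smaller of their norms. By (6), $\iota(Hv)\le|v|$ for all $v$. This inequality also holds for $H^\top$, and for unimodular multiples of either matrix.

Choose real unit vectors $a_0,w_0$ maximizing $t=|a_0^\top Hw_0|$. Let $H_1$ be the unimodular multiple of $H$ with $a_0^\top H_1w_0=t$. By maximality, $\operatorname{Re}H_1w_0=ta_0$, while $\operatorname{Im}H_1w_0$ is orthogonal to $a_0$ and has norm at most $t$. Hence $|H_1w_0-ta_0|=\iota(H_1w_0)\le1$. Likewise $|H_1^\top a_0-tw_0|\le1$.

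Take real unit vectors $a_1\perp a_0$ and $w_1\perp w_0$, and put $k=a_1^\top H_1w_1$. Choose $\phi$ with $e^{i\phi}k=i|k|$. The coordinate vector of $H_1(w_0+e^{i\phi}w_1)$ along $a_0,a_1$ is within $\sqrt2$ of $(t,i|k|)$. Since $|k|\le t$, we get $|k|\le2\sqrt2$. Bounding the real and imaginary parts of this block separately gives
$$
\|H_1-ta_0w_0^\top\|\le2+4\sqrt2.
$$

It follows that $t^{-2}H_1^\top H_1=w_0w_0^\top+O(1/t)$. The resolvent of the orthogonal projection $w_0w_0^\top$ at a point $z$ has norm at most $1/\operatorname{dist}(z,\{0,1\})$. The Riesz integral therefore gives a simple dominant eigenvalue $g^2$ of $H^\top H$, with $|g|=\|H\|+O(1)$ and projection $\Pi=w_0w_0^\top+O(1/t)$. In particular, $H(I-\Pi)=O(1)$. A symmetric idempotent of rank one has the form $vv^\top$ with $v^\top v=1$.

Put $y=Hv/g$, so that $y^\top y=1$ and $H^\top y=gv$. For every vector $q$ we have $2|\operatorname{Im}(e^{i\phi}q)|^2=|q|^2-\operatorname{Re}(e^{2i\phi}q^\top q)$. Applying (6) to $(H,v)$ and $(H^\top,y)$ thus yields
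$$
|g|^2|y|^2-|v|^2<|g^2-1|,\qquad|g|^2|v|^2-|y|^2<|g^2-1|.
$$
Add these inequalities. Use $|v|^2=1+2|\operatorname{Im}v|^2$, the same identity for $y$, and $|g^2-1|^2=(|g|^2-1)^2+4(\operatorname{Im}g)^2$. The result is
$$
|\operatorname{Im}v|^2+|\operatorname{Im}y|^2<\frac{2(\operatorname{Im}g)^2}{(|g|^2-1)^2}.
$$
Thus $g$ is not real. Choose its sign so that $\operatorname{Im}g>0$, and put $s=i/g$. Then $\operatorname{Re}s=\operatorname{Im}g/|g|^2$, and (7) follows, together with $|\operatorname{Im}y|\le2\operatorname{Re}s$.

Finally, the real and imaginary parts of $v$ are orthogonal, as are those of $y$. Hence
$$
(\operatorname{Re}y)^\top H\operatorname{Re}v=g\big(1+|\operatorname{Im}y|^2+|\operatorname{Im}v|^2\big)-(\operatorname{Im}y)^\top H\operatorname{Im}v.
$$
Taking $a,w$ to be the normalized vectors $\operatorname{Re}y,\operatorname{Re}v$ gives $f=g\,(1+O((\operatorname{Re}s)^2))$. This proves the last claim. ∎

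For an admissible function $H$, put $\Omega=\{\zeta\in\mathbb D:\|H(\zeta)\|>h_0\}$. The dominant eigenvalue is simple and avoids $[0,\infty)$, so $s$ and $\Pi$ are holomorphic on $\Omega$. The next proof uses the conformal map of a slit plane, as in the gain margin problem [11].

**Lemma 3.** An admissible function satisfies
$$
\|H(\zeta)\|\le2\max\Big\{1,\frac{2|\operatorname{Im}\zeta|}{1-|\zeta|^2}\Big\}\quad\text{on }\mathbb D, \tag{8}
$$
$$
1-|\zeta|\le C\,|\operatorname{Im}\zeta|\operatorname{Re}s(\zeta)\quad\text{on }\Omega. \tag{9}
$$

*Proof.* Fix real unit vectors $a,w$. The function $f=a^\top Hw$ omits $(-\infty,-1]\cup[1,\infty)$, since otherwise $\Delta=wa^\top/f$ violates admissibility. Thus $u=\operatorname{artanh}f$ is holomorphic, is real on $(-1,1)$, and has $|\operatorname{Im}u|<\pi/2$.

The harmonic function
$$
\vartheta(\zeta)=\arg\frac{1+\zeta}{1-\zeta}=\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}
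$$
vanishes on the diameter and tends to $\pm\pi/2$ on the two arcs. The maximum principle for bounded harmonic functions on each half-disc gives $|\operatorname{Im}u|\le|\vartheta|$. Now $|\tanh u|\le\max\{1,\tan|\operatorname{Im}u|\}$ and $\|H\|\le2\max_{a,w}|a^\top Hw|$, which gives (8).

At a point of $\Omega$, use the vectors supplied by Lemma 2. At that point,
$$
\frac\pi2-|\vartheta|\le\frac\pi2-|\operatorname{Im}u|=\frac12\arctan\frac{2|\operatorname{Im}f|}{|f|^2-1}\le\frac83\operatorname{Re}s.
$$
The right side is small when $h_0$ is large. Taking tangents gives (9). ∎

### B. Proof of Theorem 1 for $\ell\ge2$

Put
$$
\eta=\frac{\min\{\rho/\Gamma,\sigma_{\min}(\Psi)\}}{4\ell\|\Psi\|},\qquad r=1-\eta.
$$
Let $\Lambda$ be the diagonal matrix that multiplies the entries $y_{t-j},u_{t-j}$ of $\psi_t$ by $r^{-j-1}$, and let $\Lambda_x$ be its state block. Then $\|\Lambda-I\|\le2\ell\eta$, so
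$$
\|(\Theta\Lambda-\Theta)\Psi\|\le\rho/2,\qquad\|\Psi^\dagger\Lambda\Psi\|\le3/2.
$$
The given controller therefore stabilizes $\mathcal E(\Theta\Lambda,\Psi,\rho/2)$. Let $\mathcal M$ be its closed-loop map for the plant $\Theta\Lambda$. By (8), $\|\Psi^\dagger\mathcal M(r\zeta)\|\le4/(\rho\eta)$ for $|\zeta|\le1$.

Inspection of the block rows gives $G(\Theta\Lambda)=r^{-1}\Lambda_x^{-1}G(\Theta)\Lambda$. Add a disturbance $Dw_t$ to the state equation and substitute
$$
(\psi_t,z_t,w_t)\mapsto r^t(\Lambda\psi_t,z_t,w_t).
$$
This produces a stable loop consisting of the plant $\Theta$ and an LTI controller. Its closed-loop map is $\Lambda\mathcal M(r\zeta)$, and $\|\Psi^\dagger\Lambda\mathcal M(r\zeta)\|\le6/(\rho\eta)$.

Put $\rho_0=\rho\eta/7$. By the bounded real lemma [15], a stable loop with gain below $\rho_0^{-1}$ has a positive definite quadratic form $V$ satisfying
$$
V(x_{t+1},z_{t+1})-V(x_t,z_t)+|\Psi^\dagger\psi_t|^2\le\rho_0^{-2}|w_t|^2.
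$$
Define $|x|_{P_0}^2=\min_zV(x,z)$. The minimizer is linear in $x$, so the controller output at the minimizer has the form $-Kx$. Evaluating the last inequality there gives (3). ∎

### C. Removing the Peaks

For input–state data we need a finer argument. We construct a good inverse locally, glue it smoothly, and restore holomorphy by solving a $\bar\partial$ equation. This general scheme is borrowed from proofs of the corona theorem [16].

**Proposition 1.** Let $E,F$ be real $n\times T$ matrices of norm at most one, and put $L(\zeta)=E-\zeta F$. Suppose that $N$ is a holomorphic right inverse of $L$ on $\mathbb D$, and that $H(\zeta)=\rho\zeta N(\zeta)$ is admissible for some $\rho>0$. Then $L$ has a holomorphic right inverse on $\mathbb D$ bounded by $C\rho^{-3/2}$.

*Proof.* Evaluating $LH=\rho\zeta I$ at $\zeta=\frac12$ and using (8) gives $\rho\le8$. Decreasing $\rho$ preserves admissibility, so we may assume that $\delta=\sqrt\rho$ is below a small absolute constant. Steps 1–3 take place on $\Omega$, with $s,v,\Pi$ as in Lemma 2.

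*Step 1: An auxiliary point.* Put $\omega=|\operatorname{Im}\zeta|$, which is positive by (9). Define the holomorphic functions
$$
\mathsf c=\frac{\zeta+\zeta^{-1}}2,\qquad\mathsf s=\operatorname{sign}(\operatorname{Im}\zeta)\,\frac{\zeta-\zeta^{-1}}{2i},\qquad\text{so that }\ \mathsf c^2+\mathsf s^2=1.
$$
Since $\zeta^{-1}-\bar\zeta=(1-|\zeta|^2)/\zeta$, (9) gives
$$
\mathsf c=\operatorname{Re}\zeta+O(\omega\operatorname{Re}s),\qquad\mathsf s=\omega+O(\omega\operatorname{Re}s).
$$
Fix $h_0$ so large that $|\zeta|\ge\frac9{10}$ and $|\mathsf s-\omega|\le\omega/10$ on $\Omega$. Define
$$
\xi=\big((E-\mathsf cF)^\top v,\ \mathsf sF^\top v\big)\in\mathbb C^{2T}.
$$
Then $|\xi|\le C$ and
$$
\xi^\top\xi=v^\top L(\zeta)L(\zeta^{-1})^\top v,\qquad|\operatorname{Im}\xi|\le C_1\operatorname{Re}s, \tag{10}
$$
where the second relation uses (7). Also, $L(z)^\top v=(E-\mathsf cF)^\top v+(\mathsf c-z)F^\top v$. Therefore
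$$
|L(z)^\top v|\le C|\xi|\quad\text{whenever }|z-\mathsf c|=O(\omega). \tag{11}
$$

Let $\zeta_1=\zeta(1-c_0\delta\mathsf s)$, where $c_0\in(0,\frac1{10}]$ will be fixed in Step 2. Until then, no constant depends on $c_0$. We have
$$
|\zeta_1-\zeta|\le2c_0\delta\omega,\qquad\frac\omega2\le|\operatorname{Im}\zeta_1|\le2\omega,\qquad\frac12\le|\zeta_1|\le1-\frac{c_0\delta\omega}2.
$$
By (8), $\|N(\zeta_1)\|\le C/(c_0\delta^3)$. Write
$$
L(\zeta)N(\zeta_1)=I+R_1,\qquad R_1=(\zeta_1-\zeta)FN(\zeta_1).
$$
By (6) for $H(\zeta_1)$, some unimodular multiple $v'$ of $v$ is such that $y=N(\zeta_1)v'$ satisfies $|\operatorname{Im}y|\le C\delta^{-2}$. Subtracting the conjugate of $L(\zeta_1)y=v'$ from this equation gives
$$
(\operatorname{Im}\zeta_1)Fy=L(\bar\zeta_1)\operatorname{Im}y-\operatorname{Im}v'.
$$
Since $|\zeta_1-\zeta|\le4c_0\delta|\operatorname{Im}\zeta_1|$, this identity and (11) with $z=\bar\zeta_1$ yield
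$$
\delta^2|R_1v|\le C\delta,\qquad\delta^2|v^\top R_1v|\le Cc_0\delta\,(|\xi|+\delta^2). \tag{12}
$$

*Step 2: A denominator without zeros.* Define the holomorphic functions
$$
J=\delta^2N(\zeta_1)+L(\zeta^{-1})^\top,\qquad q=\operatorname{tr}(LJ\Pi),\qquad\mu=\delta+2C_1s,\qquad d=q+\mu^2-\delta^2.
$$
By (10),
$$
d=\mu^2+\xi^\top\xi+\delta^2v^\top R_1v.
$$
Put $\mu_*=\max\{|\mu|,|\xi|\}\ge\delta$, and let $t$ be a square root of $\xi^\top\xi$. Then
$$
2(\operatorname{Im}t)^2=|t|^2-\operatorname{Re}t^2\le|\xi|^2-\operatorname{Re}\xi^\top\xi=2|\operatorname{Im}\xi|^2.
$$
Thus $|\operatorname{Im}t|\le|\operatorname{Im}\xi|\le\frac12\operatorname{Re}\mu$. Both numbers $\mu\pm it$ therefore have real part at least $\delta/2$. The larger has squared modulus at least $|\mu|^2+|t|^2$. This is at least $\mu_*^2$, because $|\xi|^2=\operatorname{Re}t^2+2|\operatorname{Im}\xi|^2$. Hence $|\mu^2+\xi^\top\xi|\ge\delta\mu_*/2$. By (12), we can now fix an absolute $c_0$ such that
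$$
|d|\ge\delta\mu_*/4. \tag{13}
$$

*Step 3: A good inverse on $\Omega$.* Put $Z=(I-NL)J\Pi/d$. Then $Z$ is holomorphic and $LZ=0$. Since $\Pi LJ\Pi=q\Pi$,
$$
N+Z=N(I-\Pi)+\frac{\mu^2-\delta^2}{d}N\Pi+\frac{J\Pi}d-N(I-\Pi)\frac{LJ\Pi}d.
$$
From (7), (11), (12) and the bound on $N(\zeta_1)$, we have
$$
\|N(I-\Pi)\|\le\frac C{\delta^2},\qquad\|N\Pi\|\le\frac C{\delta^2|s|},\qquad|\mu^2-\delta^2|\le C|s|\mu_*,
$$
$$
\|J\Pi\|\le\frac C\delta,\qquad\|LJ\Pi\|\le C(\delta+|\xi|)\le C\mu_*.
$$
By (13), each of the four terms is $O(\delta^{-3})$. Thus
$$
\|N+Z\|\le C\delta^{-3}\quad\text{on }\Omega. \tag{14}
$$

*Step 4: Gluing.* Let $s_0=1/(4h_0)$. Fix a smooth function $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|s|\le s_0/2$ and $0$ for $|s|\ge s_0$. Put
$$
\varphi=\Big(\frac\delta{\delta+s}\Big)^{12},\qquad N_1=\begin{cases}N+\chi(s)\varphi Z&\text{on }\Omega,\\ N&\text{on }\mathbb D\setminus\Omega.\end{cases}
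$$
By (7), the correction is supported in $\{\|H\|\ge2h_0\}$. Hence $N_1$ is smooth on $\mathbb D$, and $LN_1=I$. Since $\operatorname{Re}s>0$,
$$
|\varphi|\le\min\{1,(\delta/|s|)^{12}\},\qquad|1-\varphi|\le12|s|/\delta.
$$

On $\Omega$, write $N_1=(1-\chi\varphi)N+\chi\varphi(N+Z)$. Where $|s|\le s_0/2$, the first term is $O(\delta^{-3})$, because $\|N\|\le C/(\delta^2|s|)$. At every other point of $\mathbb D$ we have $\|H\|\le16h_0$, and so $\|N\|\le C\delta^{-2}$. For $|\zeta|\le\frac12$, this last bound follows from (8) and the maximum principle. Together with (14), we obtain $\|N_1\|\le C\delta^{-3}$ on $\mathbb D$.

*Step 5: Restoring holomorphy.* The derivative $\bar\partial N_1$ vanishes unless $s_0/2\le|s|\le s_0$. In that region $|\varphi|\le C\delta^{12}$, $\|Z\|\le C\delta^{-3}$ and $\|H\|\le C$. Differentiating the simple eigenvalue gives $2s^{-3}s'=\operatorname{tr}(\Pi(H^\top H)')$. By (8) and Cauchy's estimate,
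$$
|s'|\le C\|H'\|\le C(1-|\zeta|)^{-2}.
$$
Consequently, with $r=1-\delta^4$, we have $\|\bar\partial N_1\|\le C\delta^{12-3-8}=C\delta$ for $|\zeta|\le r$.

The Cauchy transform
$$
U(\zeta)=\frac1\pi\int_{|z|<r}\frac{\bar\partial N_1(z)}{\zeta-z}\,d\mathrm{Area}(z)
$$
satisfies $\|U\|\le C\delta$ and $\bar\partial U=\bar\partial N_1$ for $|\zeta|<r$. Thus $N_2(\zeta)=(N_1-U)(r\zeta)$ is holomorphic on $\mathbb D$ and bounded by $C\delta^{-3}$. Moreover,
$$
\|L(\zeta)N_2(\zeta)-I\|\le C\delta+C(1-r)\delta^{-3}\le\tfrac12.
$$
The function $N_2(LN_2)^{-1}$ is the required right inverse. ∎

### D. Proof of Theorem 1 for $\ell=1$

Put $E=[I\ \ 0]\Psi$, $F=\Theta\Psi$ and $N=\Psi^\dagger\mathcal M/\zeta$. By (4), $(E-\zeta F)N=I$. Apply Proposition 1 to $E/\sigma$, $F/\sigma$, $\sigma N$ and $\rho/\sigma$. For a suitable $c$ in the definition of $\rho_0$, it gives a right inverse $\sum_{k\ge0}\Phi_k\zeta^k$ of $E-\zeta F$ bounded by $1/(2\rho_0)$. Its coefficients satisfy $E\Phi_0=I$ and $E\Phi_{k+1}=F\Phi_k$.

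For a finitely supported real sequence $(\lambda_t)_{t\ge0}$, put $e_t=E^\top\lambda_t-F^\top\lambda_{t+1}$. Telescoping gives $\lambda_t=\sum_k\Phi_k^\top e_{t+k}$. This operator is the transpose of a causal convolution of norm at most $1/(2\rho_0)$. Hence $\sum_t|e_t|^2\ge4\rho_0^2\sum_t|\lambda_t|^2$.

The partial infimum of a nonnegative quadratic form is again a quadratic form. We may therefore define $S\succeq3\rho_0^2I$ by
$$
|\lambda_0|_S^2=\inf_{\lambda_1,\lambda_2,\dots}\ \sum_{t\ge0}\big(|e_t|^2-\rho_0^2|\lambda_t|^2\big).
$$
Put $V=I+F^\top S^{-1}F$. Separating the first term of the sum gives
$$
|\lambda|_S^2+\rho_0^2|\lambda|^2\le\min_{\lambda'}\big(|E^\top\lambda-F^\top\lambda'|^2+|\lambda'|_S^2\big)=\lambda^\top EV^{-1}E^\top\lambda.
$$
Set $P_0=(S+\rho_0^2I)^{-1}$ and $N_0=V^{-1}E^\top(EV^{-1}E^\top)^{-1}$. Then $EN_0=I$ and $N_0^\top VN_0\preceq P_0$.

Since $EN_0=I$, the vector $\psi=\Psi N_0x$ has the form $(x,-Kx)$. It satisfies $G\psi=FN_0x$ and $|\Psi^\dagger\psi|\le|N_0x|$. Hence
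$$
|G\psi|_{S^{-1}}^2+|\Psi^\dagger\psi|^2\le|x|_{P_0}^2.
$$
Cauchy–Schwarz gives $|G\psi+w|_{P_0}^2\le|G\psi|^2_{S^{-1}}+\rho_0^{-2}|w|^2$, and (3) follows. ∎

**Remark 2 (The controller must be replaced).** Take $n=m=\ell=1$, $\Theta=0$ and $\Psi=I$. With $\zeta$ denoting the delay, consider the controller $k(\zeta)=(1+r^2\zeta^2)^{-1/2}$, where $\frac12\le r<1$. For $|\zeta|\le1$ and real $|A'|,|B'|\le\frac14$,
$$
\operatorname{Re}\,(B'\zeta k)^2\le\tfrac18<\tfrac7{16}\le\operatorname{Re}\,(1-A'\zeta)^2.
$$
So $1-A'\zeta-B'\zeta k$ has no zeros, and a long enough Taylor truncation of $k$ stabilizes the ball of radius $\frac14$. Yet the closed-loop $H_\infty$ norm tends to infinity as $r\to1$. No inequality like that of Theorem 1 holds for a given controller.

## IV. Word-Length of the Guaranteed Cost Controller

We now return to quantized data. Define
$$
\alpha_1=\tfrac32,\qquad\alpha_\ell=2\ \ (\ell\ge2),\qquad\kappa=\frac{\|\Psi\|}{\sigma_{\min}(\Psi)}\sqrt{\frac{\|W\|}{\lambda_{\min}(W)}}.
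$$

**Theorem 2 (Sufficient word-length).** Let Assumption 1 hold and let $b^\star<\infty$. If
$$
b\ge\alpha_\ell\,b^\star+4\log_2(pT\Gamma)+C, \tag{15}
$$
then, for every offset, the LMI design passes its first step and is feasible. Each of its solutions is a certificate for $\mathcal S_b$.

If, in addition, $b$ exceeds the right side of (15) by at least $\log_2(\kappa/\tau)$, where $0<\tau\le1$, then some solution satisfies $P\preceq(1+\tau)P^\star$.

*Proof.* *Step 1: The consistent set contains an ellipsoid.* For any word-length $b$, put $\gamma_b=2^{-b}/(5pT)$. A fixed entry lies within $\gamma_b$ of a threshold for a set of offsets of measure $1/(5pT)$. There are at most $2pT$ entries. Hence, for a set of offsets of measure at least $\frac35$, all entries are farther than $\gamma_b$ from the thresholds. For these offsets, keeping $\Psi$ fixed shows that
$$
\{\Theta':\|(\Theta'-\Theta)\Psi\|\le\gamma_b\}\subseteq\mathcal S_b. \tag{16}
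$$
Put $\gamma=\gamma_{b^\star}$. Since $\frac35+\frac12>1$, we can choose such an offset at which an LTI controller stabilizes $\mathcal S_{b^\star}$.

*Step 2: Excitation is necessary.* Suppose that a real unit vector $\xi$ satisfies $|\Psi^\top\xi|<\gamma/\Gamma$. Put $\Psi'=(I-\xi\xi^\top)\Psi$. The pair $(\Psi',\Theta\Psi')$ lies in the same cells as $(\Psi,Y)$. Hence $\Theta+a\xi^\top\in\mathcal S_{b^\star}$ for every $a\in\mathbb R^n$.

By (5), $1-\xi^\top\mathcal M(\frac12)a\ne0$ for all real $a$, so $\xi^\top\mathcal M(\frac12)=0$. The vectors $\xi$ in question form a nonempty open subset of the sphere. This forces $\mathcal M(\frac12)=0$, which contradicts (4). Therefore $\Psi$ has full row rank and $\sigma_{\min}(\Psi)\ge\gamma/\Gamma$.

Theorem 1 now applies with $\rho=\gamma$. Since $\sigma\le\sqrt{pT}$ and $\ell\le p$, it gives (3) with
$$
\rho_0\ge c\,2^{-\alpha_\ell b^\star}(pT)^{-7/2}\,\Gamma^{-1}. \tag{17}
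$$

*Step 3: Certificates around the true plant.* Put $k=2\|W\|\|\Psi\|^2$, so that $|\psi|_W^2\le\frac k2|\Psi^\dagger\psi|^2$. Multiplying (3) by $k$ gives a solution of (1) with $\beta_1=\rho_0^2/k$ and $\beta_2=2/k$. In particular, $\mathcal E(\Theta,\Psi,\rho_0/2)$ has a certificate.

For the cost bound, put $\theta=\tau/3$ and $j=\lambda_{\min}(W)\sigma_{\min}(\Psi)^2$, so that $|\psi|_W^2\ge j|\Psi^\dagger\psi|^2$. By the Riccati equation, the optimal gain and $P=(1+\theta)P^\star$ give a second solution of (1), with $\beta_1=0$ and $\beta_2=1/(\theta j)$.

Condition (1) is convex in $(X,M,\beta_1,\beta_2)$. Combining the two solutions with weights $\theta$ and $1-\theta$ gives
$$
X\succeq\frac{1-\theta}{1+\theta}(P^\star)^{-1},\qquad\beta_1=\frac{\theta\rho_0^2}k,\qquad\beta_2\le\frac2{\theta j}.
$$
Since $k/j=2\kappa^2$, this is a certificate for $\mathcal E(\Theta,\Psi,\tau\rho_0/(6\kappa))$ with $P\preceq(1+\tau)P^\star$.

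*Step 4: Transfer to the identified model.* Take $b$ as in (15), with any offset. Both quantization error matrices have norm at most $\nu$. By (15) and Step 2, $3\nu\le\sigma_{\min}(\Psi)$. Hence $\sigma_{\min}(\tilde\Psi)\ge2\nu$.

For $\Theta'\in\mathcal S_b$ we have $(\Theta'-\hat\Theta)\tilde\Psi=(\Theta'\tilde\Psi-\tilde Y)\tilde\Psi^\dagger\tilde\Psi$. It follows that
$$
\|(\Theta'-\hat\Theta)\tilde\Psi\|\le\nu(1+\|\Theta'\|),\qquad\|\Theta'-\hat\Theta\|\le\tfrac12(1+\|\Theta'\|).
$$
The second bound gives $1+\|\Theta'\|\le2(1+\|\hat\Theta\|)$. The first then gives $\mathcal S_b\subseteq\mathcal E(\hat\Theta,\tilde\Psi,\hat\rho)$. By Lemma 1, every solution of the design is a certificate for $\mathcal S_b$.

Taking $\Theta'=\Theta$ shows that $\hat\rho\le3\Gamma\nu$. Every $\Theta''\in\mathcal E(\hat\Theta,\tilde\Psi,\hat\rho)$ therefore satisfies $\|(\Theta''-\Theta)\tilde\Psi\|\le4\Gamma\nu$ and $\|\Theta''-\Theta\|\le2\Gamma$. Thus
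$$
\mathcal E(\hat\Theta,\tilde\Psi,\hat\rho)\subseteq\mathcal E(\Theta,\Psi,6\Gamma\nu).
$$
By (15) and (17), $6\Gamma\nu\le\rho_0/6$. With the additional bits, $6\Gamma\nu\le\tau\rho_0/(6\kappa)$. The respective certificates of Step 3 therefore cover the identified ellipsoid, and Lemma 1 turns them into solutions of the design. ∎

**Remark 3.** Minimizing $x_0^\top X^{-1}x_0$ over the LMI is a semidefinite program. Under the second condition of Theorem 2, its value is within a factor $1+\tau$ of the optimal cost for the known plant.

**Remark 4 (Scope of the benchmark).** Theorem 1 does not extend to adaptive controllers, which can identify a controllable plant on board from exact states and then regulate it. Let $A$ be twice the cyclic shift on $\mathbb R^n$, and let $B=e_1$ and $\Psi=I$. The matrix $A$ is normal, its eigenvalues are at least $c/n$ apart, and its unit eigenvectors have entries of modulus $n^{-1/2}$. By the Hautus test, every plant within $cn^{-3/2}$ is controllable. However, the disturbance $e_2$ grows to $2^{n-2}$ before any input can affect it. Hence (3) forces $\rho_0\le2^{2-n}$.

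## V. Extremal Examples

Two families of oscillators show that the factors in (15) are exact. Both rely on the classical fact that small time-varying perturbations can destabilize a lightly damped oscillator [13]. In this section, constants may depend on $\ell$.

**Theorem 3 (Sharpness).** For each $\ell\ge1$ there is a sequence of plants and data satisfying Assumption 1, with fixed $n,m,T$, bounded $\|\Theta\|$ and finite $b^\star\to\infty$, for which the following holds. For every $b\le\alpha_\ell b^\star-C$, and for a set of offsets of measure at least $\frac35$, the set $\mathcal S_b$ contains two plants such that a periodic switching between them makes the output diverge from some initial state, whatever the input.

In particular, for these word-lengths and offsets, no controller admits a common Lyapunov function on $\mathcal S_b$. In the proofs below, $b^\star\to\infty$ is automatic. The divergent pairs occur at arbitrarily large word-lengths, while Theorem 2 excludes them above $\alpha_\ell b^\star+C$.

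### A. A Slow Oscillator with State Data

Let $k$ be a large integer, $\theta_k=\pi/(2k)$ and $r=1-1/(10k^2)$. Define
$$
A(\theta)=r\begin{bmatrix}\cos\theta&1\\-\sin^2\theta&\cos\theta\end{bmatrix},\qquad A=A(\theta_k),\qquad B=\begin{bmatrix}0\\k^{-3}\end{bmatrix},\qquad\Psi=\tfrac14I_3.
$$
The pair $(A,B)$ is controllable. For large $b$, every consistent plant is within $C2^{-b}$ of $\Theta$. The three quantities $1-\det A$ and $1\pm\operatorname{tr}A+\det A$ are at least $ck^{-2}$. By Jury's test, $u=0$ stabilizes $\mathcal S_b$ for every offset once $2^{-b}\le ck^{-2}$. Thus
$$
b^\star\le2\log_2k+C.
$$

Both $[A(\theta_k)\ \ 0]$ and $[A(\theta_{k+1})\ \ 0]$ are within $Ck^{-3}$ of $\Theta$. By (16), they belong to $\mathcal S_b$ for a set of offsets of measure at least $\frac35$ whenever $b\le3\log_2k-C$. Conjugation by $\operatorname{diag}(\sin\theta,1)$ turns $A(\theta)/r$ into a rotation through $\theta$. Hence
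$$
A(\theta_{k+1})^{k+1}A(\theta_k)^k=-r^{2k+1}\operatorname{diag}\Big(\frac{\sin\theta_k}{\sin\theta_{k+1}},\ \frac{\sin\theta_{k+1}}{\sin\theta_k}\Big).
$$
The first diagonal entry has modulus $1+\frac4{5k}+O(k^{-2})>1$. This proves Theorem 3 for $\ell=1$.

### B. A Weakly Excited Oscillator with Output Data

Let $\ell\ge2$ and $n=m=1$. For small $\eta>0$, put $q=1-\eta$ and take
$$
y_{t+1}=-q\,y_{t-1}+\eta^2u_t,\qquad\Psi=\tfrac14\operatorname{diag}(\eta,1,\dots,1).
$$
Every consistent plant satisfies $\|(\Theta'-\Theta)\Psi\|\le C2^{-b}(1+\|\Theta'\|)$. If $2^{-b}\le c\eta$, it follows that $\|\Theta'\|\le C$, that the coefficient $a$ of $y_t$ satisfies $|a|\le\frac12$, and that all other coefficients are within $C2^{-b}$ of their true values.

On the unit circle,
$$
|z^2-az+q|=\big|(1+q)\operatorname{Re}z-a+i\eta\operatorname{Im}z\big|\ge\eta/2.
$$
By Rouché's theorem, $u=0$ stabilizes $\mathcal S_b$ when $c$ is small. Thus
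$$
b^\star\le\log_2(1/\eta)+C.
$$

The two plants $y_{t+1}=\pm2\eta y_t-qy_{t-1}$ lie in $\mathcal E(\Theta,\Psi,\eta^2)$. By (16), they are consistent for a set of offsets of measure at least $\frac35$ whenever $b\le2\log_2(1/\eta)-C$. Alternating between them gives the transition matrix
$$
\begin{bmatrix}2\eta&-q\\1&0\end{bmatrix}\begin{bmatrix}-2\eta&-q\\1&0\end{bmatrix},
$$
which has trace $-4\eta^2-2q$ and determinant $q^2$. Its characteristic polynomial equals $-3\eta^2$ at $-1$, so it has an eigenvalue below $-1$. This completes the proof of Theorem 3. ∎

## VI. Conclusions

We compared the guaranteed cost LMI with the best LTI controller that could be designed from the same noise-free, separate, quantized snapshots. Up to additive logarithmic terms, the LMI needs at most $\frac32$ times as many bits with state data and twice as many with input–output data. Both factors are attained, and richer common Lyapunov functions do not reduce them. Infeasibility of the LMI design thus gives a lower bound on the word-length needed by every LTI design in this setting.

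The absolute constants were not optimized. It remains open whether an efficient design that exploits the constancy of the identification error can reach $b^\star$ itself, up to logarithmic terms.
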